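# Certifying and learning quantum Hamiltonians through a local probe

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $n$-qubit system in which only a few qubits, the *probe*, can be touched. The other qubits start in an unknown state and are never controlled, measured or reset. We prove the following.

**Certification.** If no almost conserved observable of a target Hamiltonian is hidden from the probe, then the target can be certified, in normalized trace norm and against arbitrary alternatives, with total evolution time $\widetilde O(\mathrm{poly}(n)/\varepsilon)$. The probe may be a single qubit.

**A matching obstruction.** This condition is necessary for tolerant certification. Certification with polynomial tolerance is either possible with polynomial evolution time or impossible with any amount of it.

**Learning.** A generic $k$-local Hamiltonian with all-to-all interactions can be certified and learned through $k-1$ qubits with evolution time $\mathrm{poly}(n)/\varepsilon$. For two-body interactions on any graph the cost is $n^{O(R)}/\varepsilon$, where $R$ is the largest distance from the probe. Exponential growth in $R$ is unavoidable in the worst case.

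The algorithms use quantum memory. We bound their evolution time but not their gate count.

# 1 Introduction

Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin [BCE+26] showed that a $k$-local Hamiltonian can be certified with the optimal evolution time $O(1/\varepsilon)$. Their protocol prepares a state of all the qubits, interleaves the unknown evolution with the inverse of the target evolution, and measures all the qubits. It therefore needs trusted control of the whole device under test.

Often most of a system is out of reach, as when one defect spin is the only handle on a bath of nuclear spins. For this reason, [BCE+26] ask whether a strictly local probe allows efficient certification, whether it can attain the scaling $1/\varepsilon$, and how the cost depends on its size. Chen, Cotler and Huang [CCH25] raise similar questions for learning. We take these questions in their strict form:

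> *Which many-body Hamiltonians can be certified or learned, and at what cost, if nothing outside the probe is ever touched?*

There are reasons to be pessimistic. The hidden qubits act as a bath that decoheres the probe, and their dynamics cannot be cancelled by pulses. Moreover, the only way to prepare or read them is to use the Hamiltonian that is in doubt. We show that all three difficulties can be overcome, at a cost governed by one spectral quantity.

## 1.1 Results and technical overview

The $n$ qubits are split into a probe $S$ and a hidden part $B$, both nonempty and of known size. An algorithm may apply any instantaneous operation to $S$ and its own quantum memory, and may let the $n$ qubits evolve under $e^{-itH}$ for $t>0$. The initial state of $B$ is arbitrary and may depend on $H$. Hamiltonians are traceless and scaled so that $\|H\|_{\rm op}\le1$. Our algorithms only query $U=e^{-iH/8}$.

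Let $\tau$ be the normalized trace and $\|X\|_p=\tau(|X|^p)^{1/p}$. Thus $\|\cdot\|_2$ is the normalized Frobenius norm. An operator is *hidden* if it has the form $I_S\otimes K$. Conjugating $H$ and the initial state by a hidden unitary changes no observation, so the meaningful distances are
$$d_p(H,H')=\min_{V\text{ hidden unitary}}\|H-VH'V^\dagger\|_p .$$

A *frame change* is a permutation of the hidden qubits followed by single-qubit unitaries on them. We define $d_{\rm loc}$ like $d_2$, with the minimum taken only over frame changes. Then $d_1\le d_2\le d_{\rm loc}$.

The *probe gap* of $H_0$ is
$$\gamma(H_0)=\min\{\|[H_0,K]\|_2:\ K\text{ hidden},\ \tau(K)=0,\ \|K\|_2=1\}.$$
It is small exactly when some hidden observable is almost conserved.

### 1.1.1 Certification through a probe

Our first result assumes no locality (see Theorem 11).

**Result 1.** *Let $H_0$ be a known Hamiltonian with probe gap $\gamma>0$, and let $H$ be arbitrary. Total evolution time $\widetilde O(n^3\gamma^{-12}/\varepsilon)$ suffices to distinguish $d_1(H,H_0)=0$ from $d_1(H,H_0)\ge\varepsilon$.*

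The dependence on $\varepsilon$ is optimal up to a logarithm. Indeed, adding $\varepsilon Z$ on a probe qubit moves a Hamiltonian by $\varepsilon$ in $d_1$, and detecting this takes time $\Omega(1/\varepsilon)$. The proof has three parts.

**Reading the hidden qubits.** We feed halves of EPR pairs through the probe and store what comes out. If $H=H_0$, then after polynomially many steps the record contains the old state of $B$ and a purification of its new state.

**Trusting the readout.** If $H\ne H_0$, this readout is some unknown channel. However, its input and output have the same dimension, so a Bell test on the output has an acceptance operator of trace one. Hence at most one state passes reliably, and that state is nearly maximally entangled. This singles out a hidden unitary $V$, and the test is sound in the basis defined by $V$, whatever $H$ and the initial state are.

**Amplifying errors.** We cannot undo $e^{-itH_0}$. Instead, we construct a code space on which the target evolution can be undone from the probe and the memory alone. Every deviation from $H_0$, other than a hidden change of basis, acts nontrivially on this code and can be amplified by repetition.

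### 1.1.2 The only obstruction

The gap condition is not an artifact of the method (see Theorems 9 and 12).

**Result 2.** *Consider a sequence of targets with $\|H_0\|_{\rm op}\le1/8$, and let $B$ start maximally mixed. The following are equivalent.*

1. *$\gamma(H_0)\ge1/\mathrm{poly}(n)$.*
2. *For some polynomial $q$ and all $\varepsilon\ge2^{-n-3}$, evolution time $\mathrm{poly}(n,1/\varepsilon)$ suffices to distinguish $d_2(H,H_0)\le\varepsilon/q(n)$ from $d_2(H,H_0)\ge\varepsilon$.*
3. *The same holds with no bound on the evolution time.*

### 1.1.3 Learning local Hamiltonians

Let $k\ge2$ be a constant, and fix a $k$-uniform interaction hypergraph. Starting from $S$, add in each round every qubit that forms an edge with $k-1$ qubits already reached. The *depth* $R$ is the number of rounds needed to reach all qubits. For $k=2$ it is the largest graph distance from the probe.

**Result 3.** *A generic $k$-local Hamiltonian on a hypergraph of depth $R$ can be learned to error $\varepsilon$ in $d_{\rm loc}$, and certified against all $k$-local alternatives, with total evolution time $n^{O(R)}/\varepsilon$.*

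"Generic" is meant in the sense of smoothed analysis (see Lemma 14, Theorem 16 and Corollary 17). The learner need not know the hypergraph, and terms not supported on an edge are arbitrary. Some special cases are:

| Interactions | Probe | Evolution time |
|---|---|---|
| two-body, probe coupled to every qubit | 1 qubit | $\mathrm{poly}(n)/\varepsilon$ |
| $k$-body, all-to-all | $k-1$ qubits | $\mathrm{poly}(n)/\varepsilon$ |
| two-body, bounded-degree expander | 1 qubit | $n^{O(\log n)}/\varepsilon$ |
| two-body, $d$-dimensional cubic lattice | $s$ evenly spaced qubits | $n^{O((n/s)^{1/d})}/\varepsilon$ |

For $s$ chains, each probed at one end, the worst-case cost over the targets covered by Corollary 17 lies between $2^{\Omega(n/s)}$ and $n^{O(n/s)}$ at inverse-polynomial precision. Depth alone does not cause this hardness. The uniform XX chain can be certified from one end in polynomial time, whereas a single impurity makes the cost exponential (Proposition 18).

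## 1.2 Related work

**Certification with global access.** After [BCE+26], Shin and Tong [ST26] reduced the required control to single-qubit operations, still applied throughout the system. Without locality, Frobenius-norm certification from forward evolution can require time $\Omega(1/\varepsilon^2)$ [ELZ26]; see also [ACC+26]. This is why Result 1 uses the trace norm.

**Learning from a probe.** Early work identifies the couplings of particular spin models [BMN09, BM09, SC17]. Our notion of depth is modelled on the graph infection of [BM09].

The algorithm of [CCH25] learns generic translation-invariant Hamiltonians, which have constantly many parameters, from a probe of the Gibbs state at cost $\mathrm{poly}(1/\varepsilon)$. Liu et al. [LXG+26] reach the Heisenberg limit with one measured qubit, but they apply fast pulses to the unmeasured qubits. We need no translation invariance, thermal state or such pulses. On the other hand, both works avoid the quantum memory and the costly decoding that we use.

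**Hidden environments.** Identifiability up to a hidden unitary appears in [BY12, GK15]. Mann et al. [MCLZ25] obtain asymptotic Heisenberg scaling for one signal acting on the probe. Our results give finite-time bounds, polynomial in the number of hidden qubits, for the entire Hamiltonian.

**Borrowed ideas.** Reading a system by repeated swaps at its boundary is due to Burgarth and Giovannetti [BG07], and the decoding argument is of the kind used by Hayden and Preskill [HP07]. The second half of Lemma 5 is a discrete version of a resolvent argument from control theory [BZ04].

Our code was inspired by the stationary catalysts of Belovs and Yolcu [BY23] and by error amplification modulo gauge in gate set tomography [NGR+21]. Dimension assumptions are a familiar tool in semi-device-independent certification. Halving the error in stages follows, for example, [DOS24].

## 1.3 Discussion and open problems

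For targets with an inverse-polynomial probe gap, control of the hidden qubits saves at most polynomial factors in $n$, and a logarithm of $1/\varepsilon$, in the evolution time of trace-norm certification. We have not optimized the exponents. Two questions remain.

**Gate complexity.** Our operations on the memory come from Uhlmann's and Stinespring's theorems and may need exponentially many gates. When can they be made efficient?

**Interacting lattices.** We do not know whether a generic strongly interacting chain has an inverse-polynomial probe gap at one end. By Result 2, this question about thermalization decides whether such chains can be tolerantly certified.

# 2 Preliminaries

Let $D=\dim B$ and $N=2^n$. We write $|\Omega\rangle$ for the standard maximally entangled state, $\Omega$ for its projector, and $\|\cdot\|_{\rm tr}$ for the unnormalized trace norm. The letter $c$ denotes a sufficiently small positive constant. "With high probability" means with any prescribed constant probability below one.

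The minimum defining $\gamma$ is attained at a Hermitian $K$, and $\gamma\le2$. Unital, $\tau$-preserving, completely positive (CP) maps contract $\|\cdot\|_1$ and $\|\cdot\|_2$. We use three published results.

* **Araki–Yamagami inequality** [AY81]. For all matrices, $\||X|-|Y|\|_2\le\sqrt2\|X-Y\|_2$.
* **Cheeger's inequality** [SJ89]. If a symmetric stochastic $D\times D$ matrix $w$ has spectral gap $\lambda$, then some set $J$ of density $v\in(0,1/2]$ satisfies $D^{-1}\sum_{i\in J,j\notin J}w_{ij}\le\sqrt{2\lambda}\,v$.
* **Hypothesis selection** [BO21]. Given descriptions of states $\rho_1,\dots,\rho_M$, and $\mathrm{poly}(\log M,1/\xi,\log(1/\zeta))$ copies of $\rho$, one can find, with probability at least $1-\zeta$, an index $i$ such that $\|\rho-\rho_i\|_{\rm tr}\le4\min_j\|\rho-\rho_j\|_{\rm tr}+\xi$.

**Lemma 4.** *Let $U=e^{-iH/8}$, $U'=e^{-iH'/8}$, $|z|=1$ and $p\in\{1,2\}$. Then $\|H-H'\|_p\le24\|U-zU'\|_p$.*

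*Proof.* Put $x=\|H-H'\|_p/8$ and $y=\|U-zU'\|_p$. Expanding the exponentials gives
$$U-zU'=-i(H-H')/8+E+(1-z)U',\qquad\|E\|_p\le(e^{1/8}-1)x\le0.14x.$$
Take traces and use $|\tau(U')|\ge\cos(1/8)$ to get $|1-z|\le1.01(y+0.14x)$. Hence $x\le2.01(y+0.14x)$, so $x\le3y$. ∎

**Filters.** Fix a Schwartz function $\varphi$ whose Fourier transform equals $1$ at $0$ and is supported in $(-1,1)$. For Hermitian $A$, define
$$\mathsf F_{\omega,\theta}(A,X)=\int\theta\varphi(\theta t)\,e^{-i\omega t}e^{itA}Xe^{-itA}\,dt .$$
Suppose that $X=\sum_\nu X_\nu$ with $[A,X_\nu]=\nu X_\nu$, and that every frequency $\nu\ne\omega$ in the sum is at least $\theta$ from $\omega$. Then $\mathsf F_{\omega,\theta}(A,X)=X_\omega$. The filter commutes with unitary conjugation of both arguments. By Duhamel's formula,
$$\|\mathsf F_{\omega,\theta}(A,X)-\mathsf F_{\omega,\theta}(A',X')\|_p=O\big(\|X-X'\|_p+\theta^{-1}\|X'\|_{\rm op}\|A-A'\|_p\big).\tag{1}$$

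# 3 Certification via access to a probe

Fix a target $H_0$ with probe gap $\gamma$, which is positive except possibly in Section 3.4. Let $U_0=e^{-iH_0/8}$ and $\mathcal U(X)=U_0^\dagger XU_0$.

Let $\mathcal E$ be the average over conjugations by Pauli strings on $S$. It is the orthogonal projection onto the hidden operators. On hidden operators, define $\mathcal T=\mathcal E\mathcal U$, whose adjoint is $\mathcal T^*=\mathcal E\mathcal U^{-1}$.

## 3.1 Reading the hidden qubits

**Lemma 5.** *There is $\ell=O(\gamma^{-4})$ such that $\|\mathcal T^\ell K\|_2\le\|K\|_2/2$ for every traceless hidden $K$.*

*Proof.* We first show that, with $g=\gamma^2/1000$,
$$\|\mathcal UK-zK\|_2\ge g\|K\|_2\quad\text{for all traceless hidden }K\text{ and }|z|=1.\tag{2}$$
The eigenvalues of $[H_0,\cdot\,]/8$ lie in $[-1/4,1/4]$. Therefore $\|\mathcal UX-X\|_2\ge(\gamma/9)\|X-\tau(X)\|_2$ for all hidden $X$.

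Let $\|K\|_2=1$ and $y=\|\mathcal UK-zK\|_2$. Write $K=V|K|$ with $V$ a hidden unitary, and put $a=\tau(|K|)\in[0,1]$. The Araki–Yamagami inequality gives $\|\mathcal U|K|-|K|\|_2\le\sqrt2y$, so $1-a^2\le2(9y/\gamma)^2$. Hence
$$\|K-V\|_2^2=2(1-a)\le(18y/\gamma)^2 .$$
It follows that $\|VU_0V^\dagger-zU_0\|_2=\|\mathcal UV-zV\|_2\le38y/\gamma$. By Lemma 4, $\|[H_0,V]\|_2\le912y/\gamma$. Therefore $\gamma\le\|[H_0,K]\|_2\le948y/\gamma$, which proves (2).

Now put $K_j=\mathcal T^jK$ and write $\mathcal UK_j=K_{j+1}+E_j$. Then $E_j$ is orthogonal to the hidden operators, and $\|E_j\|_2^2=\|K_j\|_2^2-\|K_{j+1}\|_2^2$. We have
$$(\mathcal U-z)\sum_{j<\ell}z^{-j}K_j=z^{1-\ell}K_\ell-zK_0+\sum_{j<\ell}z^{-j}E_j .$$
Average the squared norms over the unit circle and apply (2). This gives
$$g^2\ell\|K_\ell\|_2^2\le g^2\sum_{j<\ell}\|K_j\|_2^2\le2\|K_0\|_2^2 .$$
Take $\ell=\lceil8/g^2\rceil$. ∎

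A *stream* of length $L$ repeats the following step $L$ times: put halves of fresh EPR pairs in $S$, query $U$, and move the content of $S$ to memory. The resulting memory content is the *record*.

**Lemma 6.** *For $\eta\in(0,1)$ there is a threshold $O(\ell(n+\log(1/\eta)))$ such that the following holds for all larger $L$. If $H=H_0$, then a stream of length $L$, followed by a suitable isometry on the record, is within $\eta$ in operator norm of*
$$|\chi\rangle_B\mapsto|\chi\rangle_O\,|\Omega\rangle_{BB'}\,|0\rangle ,$$
*where $O$ and $B'$ are memory registers of dimension $D$.*

*Proof.* The stream acts on $B$ as the channel $(\mathcal T^*)^L$. By Lemma 5, its Choi state is within $2^{-\lfloor L/\ell\rfloor}$ of $I/D^2$ in Hilbert–Schmidt norm, and so within $D2^{-\lfloor L/\ell\rfloor}$ in trace norm.

The displayed isometry induces on $B$ the channel with Choi state $I/D^2$. By Uhlmann's theorem, an isometry on the record brings the two purified Choi states within squared distance $D2^{-\lfloor L/\ell\rfloor}$. The two isometries then differ by at most $D2^{-\lfloor L/\ell\rfloor/2}$ in operator norm. ∎

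We call this procedure **Exchange**. It is designed for $H_0$, but it will be run with the unknown $H$.

## 3.2 A test that verifies its own readout

Given a memory register $B'$ of dimension $D$, the procedure **Check** runs Exchange, keeps only its output $O$, and passes if $OB'$ is found in the state $|\Omega\rangle$. Let $A$ be its acceptance operator on $BB'$.

**Lemma 7.** *For every $H$ there is a hidden unitary $V$ such that $I-A\ge\frac16(I-V\Omega V^\dagger)$.*

*Proof.* Exchange defines a channel $\mathcal N$ from $B$ to $O$, and $A=(\mathcal N^*\otimes\mathrm{id})(\Omega)$. Since $\mathcal N^*$ is unital, $\mathrm{Tr}_{B'}A=I/D$. In particular, $\mathrm{Tr}A=1$.

Let $1-x$ be the largest eigenvalue of $A$, with eigenvector $|a\rangle$. Every other eigenvalue is at most $1/2$, so
$$I-A\ge xI\quad\text{and}\quad I-A\ge\tfrac12(I-|a\rangle\langle a|).$$
From $(1-x)|a\rangle\langle a|\le A$, the eigenvalues $\lambda_i$ of the marginal of $|a\rangle$ on $B$ are at most $1/((1-x)D)$. Choose $V$ to align the Schmidt bases of $V|\Omega\rangle$ and $|a\rangle$. Then
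$$\langle a|V|\Omega\rangle=\sum_i\sqrt{\lambda_i/D}\ge\sqrt{1-x}\sum_i\lambda_i=\sqrt{1-x}.$$
So the projector $P=I-V\Omega V^\dagger$ satisfies $\|P|a\rangle\|^2\le x$. Splitting any vector into its components along and orthogonal to $|a\rangle$ gives $P\le2xI+2(I-|a\rangle\langle a|)\le6(I-A)$. ∎

Let $M=B'\otimes M'$, where $M'$ consists of $S$ and some memory. An *echo* for $H_0$ is a pure state $\psi$ on $BM$ whose marginal on $B$ is $I/D$, together with a unitary $G$ on $M$ such that $GU_0\psi=\psi$. For such a state, $\psi=Y(|\Omega\rangle_{BB'}|0\rangle_{M'})$ for some unitary $Y$ on $M$.

**Algorithm Test$(\psi,G,t)$.**

1. Run Exchange and keep $B'$. Prepare $M'$ in $|0\rangle$ and apply $Y$.
2. With probability $1/2$, apply $(GU)^t$. Otherwise do nothing.
3. Apply $Y^\dagger$. Pass if $M'$ is found in $|0\rangle$ and Check then passes.

**Lemma 8.** *The following hold for every initial state of $B$.*

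*(a) If $d_1(H,H_0)=0$, the test fails with probability at most $4\eta^2$.*

*(b) For any $H$, with $V$ as in Lemma 7, it fails with probability at least $\frac1{12}\big(1-|\langle\psi|(GV^\dagger UV)^t|\psi\rangle|\big)$.*

*Proof.* For (a), we may assume $H=H_0$. With two ideal exchanges the test never fails, so the failure amplitude is at most $2\eta$.

For (b), let $P_0$ project onto $V\psi$, and let $P_t=(GU)^{-t}P_0(GU)^t$. By Lemma 7, the failure operator of step 3 is at least $(I-P_0)/6$. Whatever state step 1 produces, the failure operator of steps 2 and 3 is therefore at least $(2I-P_0-P_t)/12$. The largest eigenvalue of $P_0+P_t$ is $1+|\langle V\psi|(GU)^t|V\psi\rangle|$, and $V$ commutes with $G$. ∎

The *plain test* takes $t=1$, lets $\psi$ be the maximally entangled state of the $n$ qubits with $n$ memory qubits, and lets $G=\overline{U_0}$ act on the memory. By Lemmas 8 and 4, its failure probability is at least
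$$\tfrac1{12}\big(1-|\tau(U_0^\dagger V^\dagger UV)|\big)=\tfrac1{24}\min_{|z|=1}\|V^\dagger UV-zU_0\|_2^2=\Omega\big(d_2(H,H_0)^2\big).\tag{3}$$

**Theorem 9 (Tolerant certification).** *Let $\varepsilon\in(0,1)$. For some $L=O(\gamma^{-4}(n+\log(1/\varepsilon)))$, total evolution time $O(L/\varepsilon^2)$ suffices to distinguish $d_2(H,H_0)=0$ from $d_2(H,H_0)\ge\varepsilon$ with high probability. If $B$ starts maximally mixed, the algorithm also accepts with high probability whenever $d_2(H,H_0)\le c\varepsilon/L$.*

*Proof.* Run the plain test $O(1/\varepsilon^2)$ times with $\eta=c\varepsilon$, and reject at the end if any run failed. Lemma 8 holds for every state of $B$, so it also holds conditionally on earlier outcomes. Together with (3), this proves the first claim.

For the second claim, we may assume $\|H-H_0\|_2\le c\varepsilon/L$. Before each query, $S$ holds halves of fresh EPR pairs. Under either Hamiltonian, the unconditional state of the $n$ qubits is therefore maximally mixed at every query. Replacing one query to $U_0$ by $U$ moves the purified state by $\|U-U_0\|_2\le\|H-H_0\|_2/8$. A run makes at most $2L+1$ queries, so it fails with probability $O(c^2\varepsilon^2)$. A union bound finishes the proof. ∎

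## 3.3 Reaching the Heisenberg limit

The plain test inspects one query at a time. To amplify errors, we need an echo that retains the first-order effect of every deviation that can be observed. The unobservable first-order deviations are the operators $\mathcal UK-K$ with $K$ hidden. We construct a CP map that annihilates these and is quantitatively injective modulo them.

**Lemma 10.** *There are $C=O(\ell(n+\log\ell))$ and a unital, $\tau$-preserving CP map $\Phi$ from $N\times N$ to $2N\times2N$ matrices with the following properties.*

*(a) $\Phi(\mathcal UK)=\Phi(K)$ for every hidden $K$.*

*(b) Suppose that $e^{-iH/8}=U_0e^{iF}$ and $e^{-iH'/8}=U_0e^{iF'}$ up to phases, where $F,F'$ are Hermitian and $\|F\|_2,\|F'\|_2\le\delta$. Then*
$$d_1(H,H')\le O(C)\min_{z\in\mathbb C}\|\Phi(F-F')-z\|_1+O(C^2\delta^2).$$

*Proof.* Let $\mathcal D(X)=\tau(X)I$. On hidden operators, define
$$\mathcal Z=C\mathcal D+\sum_{j\ge0}(\mathcal T^j-\mathcal D)=\sum_{j<C-1}\mathcal T^j+\Big[\mathcal D+\sum_{j\ge C-1}(\mathcal T^j-\mathcal D)\Big].$$
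By Lemma 5, we can choose the integer $C$ so that the last sum has $2\to2$ norm at most $D^{-2}$. Its unnormalized Choi matrix is then Hermitian with norm at most $1/D$, while that of $\mathcal D$ is $I/D$. So the bracket is CP.

Thus $\mathcal Z/C$ and $\mathcal Z^*/C$ are unital, $\tau$-preserving and CP. On traceless hidden operators, $\mathcal Z$ inverts $1-\mathcal T$ and $\mathcal Z^*$ inverts $1-\mathcal T^*$. Put $\alpha=\mathcal Z\mathcal E$ and $\beta=\mathcal Z^*\mathcal E\mathcal U^{-1}$, and define
$$\Phi=\Phi_1\oplus\Phi_2,\qquad\Phi_1=\frac{\mathrm{id}+\mathcal U\alpha+\beta}{2C+1},\qquad\Phi_2=\frac{\mathcal D+\alpha+\beta}{2C+1}.$$
This map is unital, $\tau$-preserving and CP.

For (a), we may take $K$ traceless. Let $X=\mathcal UK-K$. Then $\mathcal EX=-(1-\mathcal T)K$ and $\mathcal E\mathcal U^{-1}X=(1-\mathcal T^*)K$. Hence $\alpha X=-K$ and $\beta X=K$, and so $\Phi_1X=\Phi_2X=0$.

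For (b), let $X=F-F'$ and $K=\alpha X$. Then $K$ is hidden and Hermitian, and $\|K\|_2\le2C\delta$. Set
$$\Delta=X-\tau(X)+\mathcal UK-K=(2C+1)(\Phi_1X-\Phi_2X).$$
For every $z$, the triangle inequality gives $\|\Delta\|_1\le(4C+2)\|\Phi(X)-z\|_1$. Moreover,
$$e^{-i\tau(X)}e^{iK}(U_0e^{iF})e^{-iK}-U_0e^{iF'}=U_0\big(e^{-i\tau(X)}e^{i\mathcal UK}e^{iF}e^{-iK}-e^{iF'}\big)=U_0(i\Delta+E),$$
where $\|E\|_1=O(C^2\delta^2)$. This remainder bound follows from Hölder's inequality and the estimates $\|e^{iY}-I\|_2\le\|Y\|_2$ and $\|e^{iY}-I-iY\|_1\le\|Y\|_2^2/2$ for Hermitian $Y$. Now apply Lemma 4 to $e^{iK}He^{-iK}$ and $H'$. ∎

Write $\Phi(X)=W^\dagger(X\otimes I)W$, where $W$ is an isometry from $\mathbb C^{2N}$ into the $n$ qubits and a memory register $M_0$. By (a), $W$ and $U_0W$ are Stinespring dilations of the same map on hidden operators. Hence some unitary $G$ on $SM_0$ satisfies
$$GU_0W=W,\qquad\text{and therefore}\qquad W^\dagger GU_0=W^\dagger.\tag{4}$$
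The range of $W$ is our code. Let $\psi=(W\otimes I)|\Omega\rangle$. Since $\Phi$ preserves $\tau$, the marginal of $\psi$ on $B$ is $I/D$. We call $(\psi,G)$ the *coded echo*.

**Theorem 11 (Heisenberg-limited certification).** *Let $H_0$ have probe gap $\gamma>0$, and let $\varepsilon\in(0,1)$. For arbitrary $H$ and an arbitrary initial state of $B$, one can distinguish $d_1(H,H_0)=0$ from $d_1(H,H_0)\ge\varepsilon$, with high probability, using total evolution time*
$$O\big(C^2\ell\,(n+\log(C/\varepsilon))/\varepsilon\big)=\widetilde O(n^3\gamma^{-12}/\varepsilon).$$

*Proof.* Let $\xi=c\varepsilon/C$. Run the plain test $O(C^2/\varepsilon)$ times. Then run the coded test $O(1/\xi)$ times, each time drawing $t\in\{1,\dots,\lceil8/\xi\rceil\}$ with probability proportional to $t^{-2}$. Reject if any run fails. All runs use the same Exchange, with $\eta^2$ a small constant divided by the number of runs.

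Since $\mathbb Et=O(\log(1/\xi))$, the expected cost is as claimed. By Markov's inequality, we may abort at a large constant times this cost. Completeness follows from Lemma 8(a).

Suppose that $d_1(H,H_0)\ge\varepsilon$. Replacing $H$ by $V^\dagger HV$, we may take $V=I$ in Lemma 8. Multiply $U$ by a phase so that $\tau(U_0^\dagger U)\ge0$. Write $U=U_0e^{iF}$ with $F$ Hermitian and $\|F\|_{\rm op}\le\pi$, and put $\delta=\|F\|_2$.

*Case 1: $\delta^2\ge c\varepsilon/C^2$.* By (3), each plain run fails with probability at least $\tau(I-\cos F)/12=\Omega(\delta^2)$. So some plain run fails with high probability.

*Case 2: $\delta^2<c\varepsilon/C^2$.* Lemma 10(b) with $F'=0$ gives $\min_z\|\Phi(F)-z\|_1=\Omega(\varepsilon/C)$, with a constant independent of $c$. By (4), $W^\dagger GUW=\Phi(e^{iF})$, which is within $\delta^2/2$ of $I+i\Phi(F)$ in $\|\cdot\|_1$. For small $c$, it follows that
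$$\|W^\dagger GUW-z\|_1\ge\xi\quad\text{for all }z\in\mathbb C.$$

Let $GU=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition, and let $\mu(\lambda)=\langle\psi|P_\lambda|\psi\rangle=\|W^\dagger P_\lambda W\|_1$. The triangle inequality gives $\sum_\lambda\mu(\lambda)|\lambda-z|\ge\xi$ for all $z$. Hence the angle $x\in[0,\pi]$ between two independent samples from $\mu$ satisfies $\mathbb Ex\ge\xi$.

The return amplitude $a_t=\langle\psi|(GU)^t|\psi\rangle$ satisfies $1-|a_t|^2=\mathbb E(1-\cos tx)$. On $[0,\pi]$ we have
$$\sum_{t\ge1}\frac{1-\cos tx}{t^2}=\frac{\pi x}2-\frac{x^2}4\ge\frac{\pi x}4,$$
and the terms with $t>\lceil8/\xi\rceil$ contribute at most $\xi/4$. Therefore
$$\mathbb E_t(1-|a_t|^2)\ge\frac6{\pi^2}\cdot\frac{(\pi-1)\xi}4\ge\frac\xi4 .$$
By Lemma 8(b), each coded run fails with conditional probability at least $\xi/96$. So some coded run fails with high probability. ∎

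## 3.4 Necessity of the gap

If a hidden Hermitian $K$ commutes with $H$, then $H$ and $H+K$ are indistinguishable from every initial state. Indeed, the factors $e^{-itK}$ commute with everything the algorithm does, so they can be postponed until after its output.

**Theorem 12.** *Let $\|H_0\|_{\rm op}\le1/8$ and $\gamma=\gamma(H_0)\ge0$. There are $\varepsilon\ge2^{-n/2}/8$ and indistinguishable Hamiltonians $H',H''$ such that $d_2(H',H_0)\le12\sqrt\gamma\,\varepsilon$ and $d_2(H'',H_0)\ge\varepsilon$.*

*Proof.* Let $\{|i\rangle\}$ be an eigenbasis on $B$ of a Hermitian $K$ attaining $\gamma$. The blocks $\langle i|H_0|j\rangle$ are operators on $S$. Put $w_{ij}=\|\langle i|H_0|j\rangle\|_2^2$. This matrix is symmetric with row sums at most one, and we increase its diagonal to make it stochastic. For every real diagonal $f$ on $B$,
$$\|[H_0,f]\|_2^2=D^{-1}\sum_{i,j}w_{ij}(f_i-f_j)^2 .$$
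Taking $f=K$ shows that $w$ has spectral gap at most $\gamma^2/2$. Cheeger's inequality yields a hidden projector $\Pi$ with $v=\tau(\Pi)\in[1/D,1/2]$ and $\|[H_0,\Pi]\|_2^2\le2\gamma v$. Set
$$H'=\Pi H_0\Pi+(I-\Pi)H_0(I-\Pi),\qquad H''=H'+\tfrac34(\Pi-v),\qquad\varepsilon=\sqrt v/8 .$$
Both Hamiltonians are traceless with norm at most one, and they are indistinguishable. We have $\|H'-H_0\|_2=\|[H_0,\Pi]\|_2\le12\sqrt\gamma\,\varepsilon$. For every unitary $V$, we have $\Pi(H''-VH_0V^\dagger)\Pi\ge\Pi/8$. Hence $d_2(H'',H_0)\ge\varepsilon$. ∎

In Result 2, Theorem 9 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is trivial, and Theorem 12 gives $3\Rightarrow1$.

# 4 Learning and certifying local Hamiltonians

Let $m=O(n^k)$ be the number of nonidentity Pauli strings of weight at most $k$. For traceless $k$-local $X$, we have $\|X\|_{\rm op}\le\sqrt m\|X\|_2\le m\|X\|_1$. A *spin operator* is an operator $u\cdot\vec\sigma_i$ with $u\in\mathbb R^3$ a unit vector.

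## 4.1 Generic Hamiltonians are rigid

**Definition 13.** A $k$-local $H$ is *$(\theta,R)$-resolved* if there are sets $S=S_0\subseteq\dots\subseteq S_R=[n]$ with the following property. For every $r<R$ and $j\in S_{r+1}\setminus S_r$, there are operators $Q,Q'$, each a product of $k-1$ spin operators on distinct qubits of $S_r$, such that the vectors $a_i=\tau(HQ\vec\sigma_i)$ and $b_i=\tau(HQ'\vec\sigma_i)$ satisfy
$$|a_j\times b_j|\ge\theta,\qquad\big||a_j|-|a_i|\big|\ge\theta\quad\text{for all }i\notin S_r\cup\{j\}.$$

This property is invariant under frame changes. The vectors have length at most one. Hence $|a_j|\ge\theta$, and the component $b_j^\perp$ of $b_j$ orthogonal to $a_j$ has length at least $\theta$. Also, every $k$-local Hamiltonian within $\theta/4$ of $H$ in $\|\cdot\|_2$ is $(\theta/2,R)$-resolved.

**Lemma 14.** *Fix a $k$-uniform hypergraph of depth $R$. Let $H=m^{-1}\sum_Ph_PP$ be $k$-local with independent coefficients $h_P\in[-1,1]$. Suppose that $h_P$ has density at most $1/\varsigma$ whenever the support of $P$ is an edge. Then, with probability at least $1-\zeta$, $H$ is $(\theta,R)$-resolved with $1/\theta=\mathrm{poly}(n,1/\varsigma,1/\zeta)$.*

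*Proof.* Take the sets $S_r$ that define the depth. If $j$ is reached through the edge $T\cup\{j\}$, let $Q=X^{\otimes T}$ and $Q'=Z^{\otimes T}$. The vectors $ma_j$ and $mb_j$ have densities at most $\varsigma^{-3}$ on $[-1,1]^3$. They are independent of each other and of the other $a_i$.

For $u\le1$, the probability that $m|a_j|$ is within $u$ of a given number is $O(u/\varsigma^3)$. So is the probability that $m|b_j^\perp|\le u$. Take a union bound over $O(n^2)$ such events, with $u=c\zeta\varsigma^3/n^2$, and set $\theta=(u/m)^2$. ∎

**Lemma 15.** *There is $\kappa=(n/\theta)^{O(R)}$ such that every $(\theta,R)$-resolved $H_0$ satisfies*
$$\gamma(H_0)\ge1/\kappa,\qquad d_{\rm loc}(H,H_0)\le\kappa\,d_1(H,H_0)\quad\text{for all }k\text{-local }H.$$

*Proof.* Write $x\lesssim y$ for $x\le(n/\theta)^{O(1)}y$, with an exponent depending only on $k$. Let $p\in\{1,2\}$, let $V$ be a hidden unitary, and put $\delta=\|H-VH_0V^\dagger\|_p$. Set $\eta_r=(n/\theta)^{br}\delta$ for a large constant $b$, and assume for now that $\eta_{R+1}\le1$.

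We show by induction on $r$ that, after replacing $(H,V)$ by $(\Gamma H\Gamma^\dagger,\Gamma V)$ for a frame change $\Gamma$,
$$\|V\sigma V^\dagger-\sigma\|_p\le\eta_r\quad\text{for every spin operator }\sigma\text{ on }S_r.\tag{5}$$
Such replacements preserve $\delta$. The case $r=0$ holds because $V$ is hidden.

*Isolating a new qubit.* Let $j\in S_{r+1}\setminus S_r$, and take $Q,Q',a_i,b_i$ from Definition 13 for $H_0$. Define
$$A(H)=\mathbb E_P[PQHP]-\tau(QH),$$
where $P$ is a uniformly random Pauli string on $S_r$. Define $A'(H)$ in the same way from $Q'$. Since $H$ is $k$-local and $Q,Q'$ have weight $k-1$, both are traceless, Hermitian, $1$-local operators supported outside $S_r$.

By (5), conjugation by $V$ moves each of $P,Q,Q'$ by at most $n\eta_r$. Hence $\|A(H)-VA(H_0)V^\dagger\|_p\lesssim\eta_r$, and likewise for $A'$.

Define Hermitian operators $\tilde X_j,\tilde Y_j$ by
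$$\tilde X_j+i\tilde Y_j=\frac2{|b_j^\perp|}\,\mathsf F_{2|a_j|,\theta}\big(A(H),A'(H)\big).$$
They are traceless, $1$-local, supported outside $S_r$, and of operator norm $\lesssim1$.

For $H_0$ we have $A=\sum_{i\notin S_r}a_i\cdot\vec\sigma_i$ and $A'=\sum_{i\notin S_r}b_i\cdot\vec\sigma_i$. The frequencies are $0$ and $\pm2|a_i|$, so the filter isolates qubit $j$. It returns the spin operators $X_j$ and $Y_j$ along $b_j^\perp$ and $a_j\times b_j$. By (1),
$$\|\tilde X_j-VX_jV^\dagger\|_p+\|\tilde Y_j-VY_jV^\dagger\|_p\lesssim\eta_r.\tag{6}$$

*Rounding to a frame change.* Write $\tilde X_j=\sum_ix_i\cdot\vec\sigma_i$. By (6), $\|\tilde X_j^2-I\|_1\lesssim\eta_r$. Every Pauli coefficient of an operator is bounded by its $\|\cdot\|_1$ norm, so
$$\Big|\sum_i|x_i|^2-1\Big|\lesssim\eta_r,\qquad|x_i||x_l|\lesssim\eta_r\quad(i\ne l).$$
The largest $|x_i|$ is at least $(2n)^{-1/2}$, so all the others are $\lesssim\eta_r$. We may therefore replace $\tilde X_j$ in (6) by a single spin operator outside $S_r$, and likewise $\tilde Y_j$.

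By (6), these two operators almost anticommute. So they act on the same qubit, along almost orthogonal axes, which we adjust to be exactly orthogonal. For another new index $j'$, the operator $\tilde X_{j'}$ almost commutes with both, so it acts on a different qubit.

Hence some frame change acting outside $S_r$ sends every pair $(\tilde X_j,\tilde Y_j)$ to $(X_j,Y_j)$. It preserves (5) on $S_r$. Every spin operator on $j$ is a combination of $X_j$, $Y_j$ and $X_jY_j$, so (6) gives (5) for $r+1$. This completes the induction.

*The distance bound.* Take $p=1$ and an optimal $V$. By (5) with $r=R$, we have $\|VH_0V^\dagger-H_0\|_1\lesssim\eta_R$. After the frame changes, $\|H-H_0\|_2\le\sqrt m\|H-H_0\|_1\lesssim\eta_R$. If $\eta_{R+1}>1$, the bound follows instead from $d_{\rm loc}\le2$.

*The gap.* Take $p=2$, $H=H_0$ and $V=e^{itK}$, with $K$ traceless, hidden and Hermitian. Now $\tilde X_j=X_j$ and $\tilde Y_j=Y_j$ exactly, so no frame change is needed. Dividing (5) by $t$ and letting $t\to0$ gives $\|[K,\sigma]\|_2\le(n/\theta)^{bR}\|[K,H_0]\|_2$. Finally, $\|K\|_2^2\le\sum_\sigma\|[K,\sigma]\|_2^2$, where the sum is over the $3n$ single-qubit Pauli operators. ∎

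## 4.2 Learning at the Heisenberg limit

**Theorem 16 (Learning through a probe).** *Let $H$ be an unknown $(\theta,R)$-resolved $k$-local Hamiltonian, with $\theta$ and $R$ known, and let $\varepsilon\in(0,1)$. For every initial state of $B$, total evolution time $(n/\theta)^{O(R)}/\varepsilon$ suffices to output, with high probability, a $k$-local $\hat H$ with $d_{\rm loc}(H,\hat H)\le\varepsilon$.*

*Proof.* Let $\mathcal F$ be the class of $(\theta,R)$-resolved Hamiltonians, and take $\kappa\ge n$ as in Lemma 15. We use $1/\kappa$ as a common lower bound on the gaps in $\mathcal F$.

*Independent runs.* Apply Lemma 6 to the true $H$. A stream of length $\mathrm{poly}(\kappa)\log(2/\eta')$ whose record is discarded leaves $B$ maximally mixed and uncorrelated with the memory, up to error $2\eta'$. Running it requires no knowledge of $H$. We do this before every experiment, with $\eta'$ equal to the allowed failure probability divided by the number of experiments. We may thus treat experiments as independent and starting from $I/D$.

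*Selection.* Let $\mathcal B\subseteq\mathcal F$ contain $H$ and lie in a known $\|\cdot\|_2$-ball of radius $\delta$. Suppose that an experiment produces the memory state $\rho(H')$ under $H'$, and that for all $H',H''\in\mathcal B$:

1. $\|\rho(H')-\rho(H'')\|_{\rm tr}\le\mathrm{poly}(\kappa)\|H'-H''\|_2/\delta$;
2. $\|\rho(H')-\rho(H'')\|_{\rm tr}\ge1/\mathrm{poly}(\kappa)$ whenever $d_{\rm loc}(H',H'')\ge\delta'$.

A net of $\mathcal B$ with mesh $\delta/\mathrm{poly}(\kappa)$ has $\exp(O(m\log\kappa))$ points. Hypothesis selection over this net finds $H$ to within $\delta'$ in $d_{\rm loc}$, with probability $1-\zeta$, from $\mathrm{poly}(\kappa,\log(1/\zeta))$ experiments.

*A coarse estimate.* Let $\delta_0=1/\mathrm{poly}(\kappa)$ be fixed below. Take $\mathcal B=\mathcal F$, $\delta=1$ and $\delta'=\delta_0$. Let $\rho(H')$ be the record of a stream of length $2L+1$, where $L=\mathrm{poly}(\kappa)$ is given by Lemma 6 for $\eta=c\delta_0/\kappa$. Condition 1 follows by replacing the queries one at a time.

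The plain test with target $H'$ is a measurement of this record, because all its operations other than the stream can be postponed. It fails with probability at most $4\eta^2$ on $\rho(H')$. If $d_{\rm loc}(H',H'')\ge\delta_0$, it fails with probability $\Omega(\delta_0^2/\kappa^2)$ on $\rho(H'')$, by (3) and Lemma 15. This gives condition 2. So time $\mathrm{poly}(\kappa)$ yields an estimate with error $\delta_0$.

*Halving the error.* Suppose that $\hat H\in\mathcal F$ and $d_{\rm loc}(H,\hat H)\le\delta\le\delta_0$. After a frame change, which does not affect the experiments, $H$ lies in
$$\mathcal B=\{H'\in\mathcal F:\|H'-\hat H\|_2\le\delta\}.$$
Put $\delta_1=\sqrt m\,\delta$. For $H'\in\mathcal B$, write $U'=e^{-iH'/8}=e^{-i\hat H/8}e^{iF'}$ with $\|F'\|_{\rm op}\le\delta_1$.

Take the coded echo $(\psi,G)$ of $\hat H$, with its $\Phi$ and $W$. The experiment performs step 1 of Test, applies $(GU)^t$, stores the content of $S$, and runs Exchange. It outputs $O$ and $M$. Replacing the queries inside the two exchanges by $e^{-i\hat H/8}$ shows that $\rho(H')$ is within $O(\eta+L\delta_1)$ of the pure state
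$$(GU')^t\psi=\psi+v' .$$

Let $u=t\delta_1\le1$. Then $\|v'\|\le u$. Expanding to first order in $F'$ and using (4) gives
$$W^\dagger v'=it\,(\Phi(F')\otimes I)|\Omega\rangle+O(u^2).$$
Apply the difference of the two pure-state projectors for $H'$ and $H''$ to $\psi$, and then apply the contraction $(I-\Omega)W^\dagger$. Since $W^\dagger\psi=|\Omega\rangle$, this yields
$$\|\rho(H')-\rho(H'')\|_{\rm tr}\ge t\min_z\|\Phi(F'-F'')-z\|_2-O(u^2+\eta+L\delta_1).\tag{7}$$

If $d_{\rm loc}(H',H'')\ge\delta/2$, then $d_1(H',H'')\ge\delta/(2\kappa)$ by Lemma 15. Provided that $\delta_0\le c/(\kappa C^2m)$, Lemma 10(b) shows that the minimum in (7) is at least $\delta_1/q$, for some $q=O(\kappa C\sqrt m)$.

Choose $\eta=c^2/q^2$, which fixes $L$. Then choose $\delta_0$ small enough that also $L\sqrt m\,\delta_0\le c^2/q^2$, and take $t=\lfloor c/(q\delta_1)\rfloor$. The right side of (7) is at least $c/(2q^2)-O(c^2/q^2)\ge c/(4q^2)$. This is condition 2 with $\delta'=\delta/2$. The experiment makes $t+2L=O(1/\delta_1)$ queries, which gives condition 1.

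*Total cost.* Halve the error until it is at most $\varepsilon$. In the $j$-th stage from the end, $\delta=\Theta(2^j\varepsilon)$, and we allow failure probability $c2^{-j}$. Including the streams between experiments, this stage costs $\mathrm{poly}(\kappa,j)2^{-j}/\varepsilon$. The sum over $j$ is $\mathrm{poly}(\kappa)/\varepsilon$. ∎

**Corollary 17.** *Let $H_0$ be $(\theta,R)$-resolved, and let $H$ be any $k$-local Hamiltonian. Total evolution time $(n/\theta)^{O(R)}/\varepsilon$ suffices to distinguish $d_{\rm loc}(H,H_0)=0$ from $d_{\rm loc}(H,H_0)\ge\varepsilon$ with high probability.*

*Proof.* Run the algorithm of Theorem 11 with precision $\theta/(4\kappa)$. By Lemma 15, it rejects with high probability if $d_{\rm loc}(H,H_0)\ge\theta/4$. Every other $H$ is $(\theta/2,R)$-resolved. So if this test accepts, we learn $H$ to error $\varepsilon/3$ and compare the estimate with $H_0$. ∎

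## 4.3 Chains and the size of the probe

For a real symmetric $n\times n$ matrix $h$, let
$$H[h]=\sum_{i,j}h_{ij}c_i^\dagger c_j-\tfrac12\mathrm{Tr}\,h,\qquad c_j=Z_1\cdots Z_{j-1}(X_j+iY_j)/2 .$$
Diagonalizing $h$ gives $\|H[h]\|_2^2=\mathrm{Tr}(h^2)/4$ and $\|H[h]\|_{\rm op}=\|h\|_{\rm tr}/2$. If $h$ is tridiagonal, then $H[h]$ is a nearest-neighbor spin chain. Let $h_0$ be the adjacency matrix of the path, so that $H[h_0]$ is the uniform XX chain.

**Proposition 18.** *Let the probe be the first qubit.*

*(a) The Hamiltonian $H[h_0]/(2n)$ has probe gap at least $1/\mathrm{poly}(n)$. So does every Hamiltonian within a small enough inverse-polynomial distance of it in operator norm.*

*(b) Let $h=h_0+2e_ne_n^T$. The target $H[h]/(2n)$ is $(\Omega(n^{-2}),n-1)$-resolved. Distinguishing it from some nearest-neighbor Hamiltonian at $d_1$-distance $\Omega(n^{-3})$ requires evolution time $\Omega(2^n)$.*

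*Proof.* (a) The eigenvalues $2\cos(\pi q/(n+1))$ of $h_0$ are $\Omega(n^{-2})$ apart. Its unit eigenvectors $\phi_q$ have first entries of size $\Omega(n^{-3/2})$. Since $c_1=\sum_q\phi_q(1)f_q$ in terms of the normal modes $f_q$, each $\phi_q(1)f_q$ is obtained from $(H[h_0],c_1)$ by a filter of width $\Omega(n^{-2})$.

A hidden Hermitian $K$ commutes with $c_1$. Apply (1) to conjugation by $e^{itK}$ and let $t\to0$. This gives $\|[K,f_q]\|_2\le\mathrm{poly}(n)\|[K,H[h_0]]\|_2$. The same kind of bound follows for every $c_j$ by linearity. It then follows for every single-qubit Pauli operator, since each is, up to a phase, a product of at most $2n$ Majorana operators. We conclude as at the end of Lemma 15. Stability follows from $|\gamma(H)-\gamma(H')|\le2\|H-H'\|_{\rm op}$.

(b) The target is resolved with $S_r=\{1,\dots,r+1\}$, $Q=X_{r+1}$ and $Q'=Y_{r+1}$. For the lower bound, let $B$ start maximally mixed.

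Let $\phi$ be the unit vector with $\phi_1=0$ and $\phi_j\propto2^j$ for $j\ge2$. Then $\|h\phi-\frac52\phi\|=O(2^{-n})$. Put $\pi=\phi\phi^T$ and $h'=\pi h\pi+(1-\pi)h(1-\pi)$, so that $\|h-h'\|_{\rm tr}=O(2^{-n})$.

The operator $H[\pi]$ is quadratic in the modes $2,\dots,n$, so it is hidden, and it commutes with $H[h']$. Thus $H[h']$ and $H[h'+\pi]$ are indistinguishable. By the hybrid argument, evolution time $T$ distinguishes $H[h]$ from $H[h+\pi]$ with advantage $O(T2^{-n})$.

Householder reduction makes $h+\pi$ tridiagonal by an orthogonal matrix that fixes $e_1$. The induced rotation of the modes $2,\dots,n$ is a hidden unitary. So $H[h+\pi]$ gives the same observations as a nearest-neighbor chain.

Finally, $\mathrm{Tr}(h+\pi)^2-\mathrm{Tr}\,h^2\ge1$, and both traces are $O(n)$. After division by $2n$, the $\|\cdot\|_2$ norms of the two Hamiltonians differ by $\Omega(n^{-3/2})$. Hence $d_1\ge d_2^2/2=\Omega(n^{-3})$. ∎

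The proof of (b) is unchanged for $s$ disjoint chains of length $n/s$, each probed at one end, of which only one is altered. This gives the lower bound $2^{\Omega(n/s)}$ stated in Section 1.1.3. Corollary 17 gives the upper bound $n^{O(n/s)}$.
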